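\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\pa}{\partial}
\newcommand{\si}{\sigma}
\newcommand{\e}{\varepsilon}
\newcommand{\Om}{\Omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cS}{\mathcal S}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\bf Controllability to Rest for Semilinear Wave Equations with Memory by Controls with Fixed Support}
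\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear wave equation with memory cannot in general be brought to rest by a control with fixed support. For this reason L\"u, Zhang and Zuazua let the support sweep the whole domain. We show that a nonlinearity removes the obstruction. Let the nonlinear term be a polynomial of odd degree at least three that vanishes at the origin, and let the control act on a fixed, arbitrarily thin neighborhood of the entire boundary. In any space dimension, we consider smooth data that vanish on the boundary and admit a smooth solution for a time longer than the diameter of the domain. All such data can be driven exactly to rest, memory included, in a time that depends only on the diameter and on the rank of the memory. For the defocusing cubic equation in dimension at most three, the condition on the life span is automatic and the data are of arbitrary size. The kernels are either exponential polynomials, which may also act on the Laplacian, or non-degenerate kernels of finite rank, which may depend on the space variable. The proof uses plane waves sent from the boundary, which the nonlinearity turns into moving actuators.
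\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93B05, 35L71, 74D10, 35R09.

\medskip

\noindent{\bf Key Words}. Semilinear wave equations with memory, controllability to rest, fixed control support, coupled PDE-ODE system, characteristic coordinates.

\section{Introduction}

We ask whether the following equation can be brought to rest by a force that always acts at the same place:
\begin{equation}\label{sys}
\left\{\begin{aligned}
&y_{tt}-\Delta y-\int_0^tN(t-s)\Delta y(s)\,ds+\int_0^tM(t,s,x)y(s)\,ds+f(y)=\chi_\omega u\\
&\hspace{5.3cm}\text{in }(0,+\infty)\times\Om,\\
&y=0\hspace{4.3cm}\text{on }(0,+\infty)\times\pa\Om,\\
&y(0)=y_0,\quad y_t(0)=y_1\hspace{1.15cm}\text{in }\Om.
\end{aligned}\right.
\end{equation}
The set $\Om\subset\R^d$, $d\ge1$, is a bounded domain with $C^\infty$ boundary, and $L$ denotes its diameter. The control region $\omega$, with characteristic function $\chi_\omega$, is the intersection of $\Om$ with an open neighborhood of $\pa\Om$. It may be as thin as one likes. The memory kernels $M$ and $N$ have finite rank $r\ge1$ in a sense specified in Section \ref{ker}. Except where we discuss the linear equation, $f$ is a real polynomial such that
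\begin{equation}\label{f}
f(y)=c\,y^p+\text{terms of lower degree},\qquad p\ge3\text{ odd},\quad c\ne0,\quad f(0)=0.
\end{equation}

Our results can be summarized in two statements.

i) Under \eqref{f}, smooth data vanishing on $\pa\Om$ can be driven exactly to rest in any time $T>(2r+3)L$, provided that they admit a smooth solution for a time longer than $L$. No smallness is required.

ii) If $f$ is linear, $N=0$ and $M$ is a nonzero exponential polynomial in $t-s$, then no nonzero datum in $C_c^\infty(\Om\setminus\overline\omega)^2$ can be driven to rest, in any time.

The first statement is the main one. The second is a variant of a known obstruction, included for comparison.

For linear hyperbolic equations with memory, it has long been known how to steer the displacement and the velocity to zero at a given instant (see \cite{Kim,Leu} and the survey \cite{Pan}). The stored history then sets the body in motion again. Ivanov and Pandolfi \cite{IP} showed that this is in general unavoidable with localized controls of fixed support. Related negative results are known for viscoelastic fluids \cite{MMR} and for heat equations with space-dependent memory \cite{SV}. Positive results use a control distributed over the whole domain \cite{RS}, or one that moves \cite{BM,CRZ,CZZ,LZZ,MRR}. For heat equations with analytic memory, the admissible motions are characterized in \cite{WZZ}.

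Our starting point is the work of L\"u, Zhang and Zuazua \cite{LZZ}. They regard the equation as a wave equation coupled with an ODE, whose rays are vertical lines in space-time. Their Moving Geometric Control Condition requires the control region to meet these lines, and hence to visit every point of $\Om$. They list semilinear equations, space-dependent kernels and memory in the principal part among the open problems. We treat these three situations, for kernels of finite rank and with the last two in the presence of the nonlinearity. The outcome differs from what linearization at rest suggests: the control need not visit the interior at all.

A simple identity indicates why. Take $N=0$, $M\equiv1$ and $z=\int_0^ty\,ds$. If the solution is at rest from time $T$ on, then $z(T)=0$ outside $\overline\omega$, and integrating the equation gives
\begin{equation}\label{holo}
y_1=\int_0^Tz\,dt+\int_0^Tf(y)\,dt\qquad\text{in }\Om\setminus\overline\omega .
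\end{equation}
Integration in time almost annihilates a wave of high frequency. So the first term gives the control very little influence on the fine structure of the right hand side. The second term behaves differently. The product of two waves with the same time frequency and different directions has a stationary component, as in a hologram. The nonlinearity thus couples the rays of geometric optics to the vertical ones.

By a solution to \eqref{sys} we mean a function that belongs to $C([0,T];H_0^1(\Om))\cap C^1([0,T];L^2(\Om))$ and is bounded on $(0,T)\times\Om$, for each $T>0$. There is at most one, by the change of unknowns in Section \ref{red}, the energy estimate and Gronwall's inequality.

\begin{definition}
A control $u$, vanishing for $t>T$, \emph{drives $(y_0,y_1)$ to rest at time $T$} if \eqref{sys} has a solution and $y(t)=0$ for all $t\ge T$.
\end{definition}

Our controls also make both memory integrals vanish for $t\ge T$. In particular, they achieve the memory-type null controllability of \cite{CZZ,LZZ}.

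The proof uses two kinds of plane waves. Short, intense and rapidly oscillating pulses change the wave almost arbitrarily on the plane along which they travel. They give global approximate controllability of the wave and of its memory. Waves with a corner give exact control up to compact errors. Schauder's theorem combines the two. Neither an observability inequality nor a unique continuation theorem is needed.

Several ideas come from elsewhere. Recovering controllability from the nonlinearity is the principle of Coron's return method \cite{Cor}, applied to coupled systems in \cite{CGR,Zha}. Fast oscillating controls, and the passage from approximate to exact statements by a topological argument, are familiar from Agrachev and Sarychev \cite{AS}. Large potentials serve as controls for waves in \cite{BPP}, and high-frequency waves are used for the global control of Schr\"odinger equations in \cite{NLS}. Measuring regularity only along a characteristic foliation goes back to Rauch and Reed \cite{RR}, and traces on the front of a singular plane wave are used for inverse problems in \cite{RaS}. For semilinear waves without memory, large data are controlled in \cite{DLZ,JL} through stabilization, in a time that depends on their size.

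Section \ref{ker} describes the kernels and the linear obstruction. The main result is stated in Section \ref{mres}. In Section \ref{red} it is reduced to a problem for a coupled system, which is solved in Section \ref{pf}. Section \ref{com} discusses what remains open, and three auxiliary results are proved in the Appendix.

\section{The memory kernels and the linear obstruction}\label{ker}

We call $b\in C^\infty(\R\times\R^d;\R^r)$ \emph{non-degenerate} if, for a dense set of $\Lambda\in(0,+\infty)$,
\begin{equation}\label{nd}
\det\big(b(t+\Lambda,x),\dots,b(t+r\Lambda,x)\big)\ne0\qquad\text{for all }(t,x)\in\R\times\overline\Om .
\end{equation}
Since $\Lambda$ can be taken small, the components of $b(\cdot,x)$ are then linearly independent on every interval, for each $x\in\overline\Om$. We assume one of the following conditions.

\begin{itemize}
\item[(K1)] $N=0$ and $M(t,s,x)=a(t,x)\cdot b(s,x)$, where $a,b\in C^\infty(\R\times\R^d;\R^r)$ and $b$ is non-degenerate.
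\item[(K2)] $M(t,s,x)=M(t-s)$, and the functions $M$ and $N$ solve the same homogeneous linear ODE of order $r$ with real constant coefficients.
\end{itemize}
Any pair of exponential polynomials satisfies (K2) for some $r$.

\begin{example}\label{ex}
For $r=1$, non-degeneracy means that $b$ does not vanish. This is the product structure used in \cite[Section 2]{LZZ} to pass from memory-type null controllability to rest. By Vandermonde's formula, (K1) also covers the heterogeneous Prony sums
\[
M=\sum_{i=1}^ra_i(x)e^{-\gamma_i(x)(t-s)},\qquad \gamma_1<\dots<\gamma_r\ \text{ on }\overline\Om .
\]
Finally, $b(t)=e^{t\Gamma}b_0$ is non-degenerate if $b_0$ is a cyclic vector of the matrix $\Gamma$. Indeed, up to a nonzero factor the determinant in \eqref{nd} is $\det\big((e^{\Lambda\Gamma}-1)^jb_0\big)_{0\le j<r}$. This function of $\Lambda$ is analytic, and it is equivalent to $\Lambda^{r(r-1)/2}\det(\Gamma^jb_0)_{0\le j<r}$ as $\Lambda\to0$.
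\end{example}

The next result is a local form of the argument of Ivanov and Pandolfi \cite{IP}. A hat denotes the Laplace transform in time.

\begin{proposition}\label{lin}
Assume {\rm(K2)} and $f(y)=cy$ with $c\in\R$. Suppose that the rational function
\[
\Phi(\lambda)=\frac{\lambda^2+c+\widehat M(\lambda)}{1+\widehat N(\lambda)}
\]
is not a polynomial, as is the case when $N=0$ and $M\ne0$. If $y_0,y_1\in C_c^\infty(\Om\setminus\overline\omega)$ are not both zero, then no $L^2$ control gives a finite energy solution to \eqref{sys} that vanishes for large $t$.
\end{proposition}

\begin{proof}
If such a solution exists, then $\widehat y$ is entire and
\begin{equation}\label{lap}
\big(1+\widehat N(\lambda)\big)\big(\Phi(\lambda)-\Delta\big)\widehat y(\lambda)=\lambda y_0+y_1\qquad\text{in }\Om\setminus\overline\omega .
\end{equation}
Let $S=\supp y_0\cup\supp y_1$. In $G=\Om\setminus(\overline\omega\cup S)$ we have $\Delta\widehat y=\Phi\widehat y$. If $\widehat y|_G$ were not identically zero, it would vanish to a finite order $j\ge0$ at a pole of $\Phi$. The left hand side would have order at least $j$ there, and the right hand side order less than $j$. Hence $\widehat y=0$ in $G$.

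The restriction of $\widehat y$ to $\Om\setminus\overline\omega$, extended by zero, therefore solves \eqref{lap} in $\R^d$. Let $\mathcal F$ be the Fourier transform in $x$. Since $\Phi(\lambda)\sim\lambda^2$ at infinity, the equation $\Phi(\lambda)=-|\xi|^2$ has two distinct roots $\lambda\sim\pm i|\xi|$ when $|\xi|$ is large. At both of them, $\lambda\mathcal Fy_0(\xi)+\mathcal Fy_1(\xi)=0$. Thus the analytic functions $\mathcal Fy_0$ and $\mathcal Fy_1$ vanish for large $|\xi|$, and so $y_0=y_1=0$.
\end{proof}

\section{Admissible data and the main result}\label{mres}

A solution may blow up before any signal from $\omega$ reaches it. Some condition on the data is therefore needed in general. We use the following one.

\begin{definition}
A pair $(y_0,y_1)\in C^\infty(\overline\Om)^2$ is \emph{admissible} if, for some $\ell>L$, the first equation of \eqref{sys} with $u=0$ has a solution in $C^\infty([0,\ell]\times\overline\Om)$ with these initial data. No boundary condition is imposed on this solution.
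\end{definition}

\begin{proposition}\label{adm}
Assume \eqref{f} and either {\rm(K1)} or {\rm(K2)}.

{\rm i)} If $c>0$, and if $d\le2$ or $d=p=3$, then every pair in $C^\infty(\overline\Om)^2$ is admissible.

{\rm ii)} For any $c$, $d$ and $p$, every pair in $C^\infty(\overline\Om)^2$ that is small enough in $H^{d+1}(\Om)\times H^d(\Om)$ is admissible.
\end{proposition}

The proof is standard and is given in the Appendix. Our main result is as follows.

\begin{theorem}\label{main}
Assume \eqref{f} and either {\rm(K1)} or {\rm(K2)}. Let $\omega$ be the intersection of $\Om$ with an open neighborhood of $\pa\Om$, and let
\[
T>(2r+3)L .
\]
Then every admissible pair $(y_0,y_1)$ that vanishes on $\pa\Om$ is driven to rest at time $T$ by a control $u\in L^\infty((0,T)\times\omega)$. The solution is Lipschitz continuous, and both memory integrals in \eqref{sys} vanish for $t\ge T$.
\end{theorem}

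Together with Propositions \ref{lin} and \ref{adm}, this gives a dichotomy.

\begin{corollary}
Let $d\le3$, $N=0$ and $f(y)=cy^3$ with $c\ge0$. Let $M\ne0$ satisfy {\rm(K2)}, and assume that $\Om\setminus\overline\omega\ne\emptyset$ and $T>(2r+3)L$. Then all smooth data vanishing on $\pa\Om$ can be driven to rest at time $T$ if and only if $c>0$.
\end{corollary}

\begin{remark}
We first construct a Lipschitz solution in $\Om$ with no source term and no boundary condition. Its trace on $\pa\Om$ is a Dirichlet control. So the theorem also holds with a control acting only on the boundary, and then the data need not vanish there.
\end{remark}

\section{Reduction to a coupled system on characteristic planes}\label{red}

Following \cite{CZZ,LZZ}, we replace the memory by an ODE. Consider
\begin{equation}\label{cs}
y_{tt}-\Delta y+F(t,x,y,z)=0,\qquad z_t=b(t,x)y,
\end{equation}
where $z$ takes values in $\R^r$, $b$ is non-degenerate, and
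\begin{equation}\label{F}
F(t,x,y,z)=c(t)y^p+\sum_{i=0}^{p-1}c_i(t,x,z)y^i,\qquad F(t,x,0,0)=0.
\end{equation}
Here $p\ge3$ is odd, the coefficients are smooth in all their arguments, and $c(\cdot)$ has no zero.

Under (K1), we take $z=\int_0^tby\,ds$ and $F=f(y)+a\cdot z$.

Under (K2), we use MacCamy's change of unknown (see \cite{Pan}). Write $M(t)=e_M\cdot e^{t\Gamma}b_0$ and $N(t)=e_N\cdot e^{t\Gamma}b_0$, where $\Gamma$ is an $r\times r$ companion matrix and $b_0$ is cyclic. Put
\[
Z=\int_0^te^{(t-s)\Gamma}b_0\,y(s)\,ds,\qquad Y=y+e_N\cdot Z,\qquad \Gamma_1=\Gamma-b_0e_N^\top,\qquad \nu=\tfrac12N(0).
\]
The vector $b_0$ is also cyclic for $\Gamma_1$. We have $Z_t=\Gamma_1Z+b_0Y$, and the first equation of \eqref{sys} becomes
\[
Y_{tt}-\Delta Y-2\nu Y_t-e_N\cdot\Gamma_1(\Gamma_1Z+b_0Y)+e_M\cdot Z+f(Y-e_N\cdot Z)=\chi_\omega u .
\]
The pair $(e^{-\nu t}Y,e^{-t\Gamma_1}Z)$ then solves a system of the form \eqref{cs}--\eqref{F}, with source $e^{-\nu t}\chi_\omega u$ in the first equation. Its coefficient $b(t)=e^{t(\nu-\Gamma_1)}b_0$ is non-degenerate by Example \ref{ex}, and its initial data are $(y_0,y_1+\nu y_0,0)$. This transformation is invertible and pointwise in $x$. It preserves smoothness and the Dirichlet condition.

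In both cases, if the new unknowns vanish for $t\ge T$, then so do $y$ and the memory integrals. We shall prove the following result.

\begin{theorem}\label{core}
Let $(y^0,z^0)$ be a smooth solution to \eqref{cs} on $[0,\ell]\times\overline\Om$ with $\ell>L$, and let $T>(2r+3)L$. Then \eqref{cs} has a Lipschitz solution on $[0,+\infty)\times\overline\Om$, in the sense of distributions, that equals $(y^0,z^0)$ for small $t$ and vanishes for $t\ge T$.
\end{theorem}

To state the two ingredients of the proof we fix some notation. Decrease $\ell$ if necessary, and choose $\eta>0$ and $\Lambda>2L$ such that \eqref{nd} holds and
\begin{equation}\label{time}
\ell+\eta+(r+1)\Lambda<T.
\end{equation}
Put $\si_j=\eta+j\Lambda$ for $0\le j\le r+1$. Write $x=(x_1,x')$, and translate $\Om$ so that $0<x_1<\ell$ on $\overline\Om$. In the coordinates $(\si,x)$ with $\si=t-x_1$, system \eqref{cs} reads
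\begin{equation}\label{null}
2\pa_\si\pa_1y-\Delta y+F=0,\qquad \pa_\si z=by .
\end{equation}
From now on, $x$-derivatives are taken at fixed $\si$, and $F$ and $b$ are evaluated at $t=\si+x_1$.

Let $D$ be a smooth bounded domain containing $\overline\Om$. Let $\rho\in C_c^\infty(\R^d)$ be equal to $1$ on $D$, and put $K=\supp\rho$. We take $D$ and $K$ so close to $\overline\Om$ that $2\diam K<\Lambda$ and that the matrices
\begin{equation}\label{mat}
\big(b|_{\si=\si_1},\dots,b|_{\si=\si_r}\big),\qquad \mathsf G=\int_0^\eta(\eta-\si)\,bb^\top d\si
\end{equation}
are invertible on $\overline D$. Fix $\Lambda'\in(2\diam K,\Lambda)$ and a bounded extension operator $\cE:H^m(D)\to H^m(\R^d)$, where
\[
k=120+2d,\qquad m=k+6 .
\]

An \emph{arc} on $[\si',\si'']$ is a Lipschitz solution to \eqref{null} on $[\si',\si'']\times\overline D$. Its \emph{endpoints} are the values of $(y,z)$ at $\si'$ and $\si''$. System \eqref{null} is of first order in $\si$. Hence two Lipschitz solutions with the same values on a plane $\{\si=\text{const}\}$ join to form a Lipschitz solution.

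The first ingredient is global approximate controllability, with continuous dependence on the target. Let $\cS=H^m(D)\times H^m(D)^r$.

\begin{proposition}\label{PA}
Let $\cB$ be a compact metric space, $(y_{\rm in},z_{\rm in})\in\cS$, $\zeta\in C(\cB;\cS)$ and $\e>0$. There is $\Theta\in C(\cB;\cS)$ with $\sup_\cB|\Theta-\zeta|_\cS\le\e$ such that, for each $h\in\cB$, some arc on $[0,\eta]$ leads from $(y_{\rm in},z_{\rm in})$ to $\Theta(h)$.
\end{proposition}

The second ingredient is a family of arcs that end at rest. For $a\in\R$ and an integer $j\ge0$, put
\[
H^{a,j}=\{v\;|\;\pa_1^iv\in H^a(\R^d)\text{ for }0\le i\le j\},\qquad X=H^{k,2},\qquad \cA=1-\Delta .
\]
We use the same notation for spaces on $D$. For $\e_0>0$, let
\begin{equation}\label{ball}
\cB=\big\{h=(h_0,h')=(h_0,h_1,\dots,h_r)\;\big|\;\supp h_j\subset K,\ |h_j|_X\le\e_0\big\}.
\end{equation}
We give $\cB$ the $L^2$ topology, which coincides on it with that of $H^{k-1,2}$. Then $\cB$ is compact and convex.

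\begin{proposition}\label{PB}
There is $\e_0>0$ for which one can assign to each $h\in\cB$ an arc $(y^h,z^h)$ on $[\si_0,\si_{r+1}]$, ending at $(0,0)$, with the following properties.

{\rm i)} $y^h(\si_0)=h_0+R(h)$ in $D$, where $R\in C(\cB;X)$. Moreover, $h\mapsto z^h(\si_0)$ is continuous into $L^2(D)^r$.

{\rm ii)} There is $E\in C(\cB;C^1(\overline D;\R^{r\times r}))$, with $E(h)$ invertible at every point of $\overline D$, such that the following holds. Given $\psi\in C_c^\infty(D)$, put
\begin{equation}\label{kappa}
\kappa(h)=\cA^{m/2}\big(\psi z^h(\si_0)\big)-\psi E(h)\cA^{k/2}\pa_1^2h'.
\end{equation}
Then for each $C_0$ there is $C_1$ such that, for $h\in\cB$,
\[
|y^h(\si_0)|_{H^m(D)}\le C_0\quad\Longrightarrow\quad|\kappa(h)|_{H^{1/2}(\R^d)}\le C_1 .
\]
\end{proposition}

Thus, up to compact errors, $h_0$ prescribes the initial wave and $h'$ prescribes the initial memory.

\section{Proof of Theorem \ref{main}}\label{pf}

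\subsection{An evolution equation for the arcs}

Let $B$ be the Fourier multiplier with symbol $i|\xi|^2/(2\xi_1)$, so that $2\pa_1B=\Delta$, and let $U(\si)=e^{\si B}$. To deal with the singularity at $\xi_1=0$, we define $\cH^{a,j}$ by the norm $|(1+|D_1|^{-30})v|_{H^{a,j}}$, where $D_1=-i\pa_1$. We write $\cH^a=\cH^{a,0}$. On each of the spaces $H^{a,j}$ and $\cH^{a,j}$, $U$ is a strongly continuous group of isometries that preserves real functions. Also, $B^i:\cH^a\to H^{a-2i}$ is bounded for $i\le30$.

Let $I$ denote integration in $x_1$ from $-\infty$, and put
\[
Jg=\pa_1^{31}\big(\rho\,I^{32}(\rho g)\big),\qquad P=\pa_1J .
\]
Between the two cut-offs, $I^{32}$ acts as a convolution in $x_1$ whose symbol is $O((1+|\xi_1|)^{-32})$. Hence
\begin{equation}\label{J}
|Jg|_{\cH^{a,j+1}}+|Pg|_{\cH^{a,j}}\le C|\rho g|_{H^{a,j}},\qquad \supp Jg\subset K,\qquad Pg=g\ \text{ in }D .
\end{equation}
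If $g$ is smooth, then $BJg$ belongs to every $\cH^a$.

Given a Lipschitz function $W=W(\si)$ and a source $g$, consider on $\R^d$ the system
\begin{equation}\label{model}
\pa_\si v=Bv-\tfrac12JF(\si+x_1,x,W+v,z)+g,\qquad \pa_\si z=\rho\,b\,(W+v).
\end{equation}
For integers $a>d/2$, the space $H^{a,j}$ is an algebra on which smooth functions operate. So the nonlinear terms are Lipschitz on bounded subsets of $\cH^{a,j}\times(H^{a,j})^r$. If $g$ is continuous with values in $\cH^{a,j}$, then \eqref{model} is locally well posed in this space, in both directions of $\si$.

Now apply $2\pa_1$ to the first equation, and note that $2\pa_\si\pa_1-\Delta$ annihilates $W$. For solutions in $\cH^k\times(H^k)^r$, we find:
\begin{equation}\label{arc}
\text{if }\pa_1g=0\text{ in }D,\text{ then }(W+v,z)\text{ restricted to }\overline D\text{ is an arc.}
\end{equation}
The plane wave $W$ is thus a control that enters the nonlinearity at every point of $D$.

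We need two smoothing properties of $U$. The second expresses the fact that waves leave $K$. Both are proved in the Appendix.

\begin{lemma}\label{sm}
{\rm i)} For $0<|\si|\le T$, we have $|\rho U(\si)Jg|_{H^{k+1/2,2}}\le C|\si|^{-1/2}|\rho g|_X$.

{\rm ii)} For $\Lambda'\le|\si|\le T$, $\supp g\subset K$ and any $a$, we have $|\rho U(\si)g|_{H^a}\le C_a|g|_{L^2}$.
\end{lemma}

\subsection{Proof of Proposition \ref{PA}}

We first show that a pulse can reset the wave while leaving the memory almost unchanged.

\begin{lemma}\label{pulse}
Let $\cB$ be a compact metric space, $\si_*\in\R$, $(y_*,z_*)\in C(\cB;\cS)$, $y^\sharp\in C(\cB;H^m(D))$ and $\e>0$. There are arbitrarily small $\delta>0$ with the following property. For each $h\in\cB$, an arc on $[\si_*,\si_*+\delta]$ leads from $(y_*,z_*)(h)$ to a point within $\e$ of $(y^\sharp,z_*)(h)$ in $\cS$, and this point depends continuously on $h$.
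\end{lemma}

\begin{proof}
{\it Step 1. A linear control problem.} Put $c_*=c(\si_*+x_1)$ and
\[
\mathsf Lv=-\tfrac p2J(c_*v),\qquad e=-\tfrac12J\,c_{p-1}(\si_*+x_1,x,\cE z_*),\qquad \bar\tau=\int_0^1\sin^{p-1}(2\pi\theta)\,d\theta .
\]
The operator $\mathsf L$ is bounded on $\cH^m$, and $\bar\tau>0$ because $p$ is odd. Let $\mathcal G=\{g\in\cH^m\,|\,\pa_1g=0\text{ in }D\}$. Consider
\begin{equation}\label{lim}
\pa_\tau\bar v=\mathsf L\bar v+e+g(\tau)\quad\text{on }[0,\bar\tau],\qquad \bar v(0)=P\cE y_*,\qquad g\in C([0,\bar\tau];\mathcal G).
\end{equation}
Let $\mathcal R$ be the closure in $\cH^m$ of the space of all integrals $\int_0^{\bar\tau}e^{(\bar\tau-\tau)\mathsf L}g(\tau)d\tau$. It contains $e^{\tau\mathsf L}\mathcal G$ for $0\le\tau\le\bar\tau$. Differentiating at $\tau=0$, we see that $\mathcal R$ is the closed span of the spaces $\mathsf L^j\mathcal G$, $j\ge0$. In particular, it is invariant under $\mathsf L$.

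Let $\mu(x_1)$ be a primitive of $c_*$, and let $q(x')$ be a polynomial. By \eqref{J},
\[
Pq\in\mathcal G,\qquad P(\mu^{j+1}q)+\tfrac{2(j+1)}{p}\,\mathsf LP(\mu^jq)\in\mathcal G .
\]
By induction, $P(\mu^jq)\in\mathcal R$ for all $j$. Since $c_*$ has no zero, $x\mapsto(\mu(x_1),x')$ is a diffeomorphism onto its image. The functions $\mu^jq$ therefore span a dense subspace of $H^m(D)$. So for each $h$ we can choose $g$ such that
\begin{equation}\label{limclose}
|\bar v(\bar\tau)-y^\sharp|_{H^m(D)}<\e/2 .
\end{equation}
The same $g$ works in a neighborhood of $h$, and \eqref{lim} is affine in $g$. A partition of unity on $\cB$ gives $g\in C([0,\bar\tau]\times\cB;\mathcal G)$ such that \eqref{limclose} holds for all $h$.

{\it Step 2. The pulse.} For a large integer $n$, put
\[
\delta=n^{1-p},\qquad \si=\si_*+\delta\theta,\qquad S_n(\theta)=\sin(2\pi n^2\theta),\qquad \tau_n(\theta)=\int_0^\theta S_n^{p-1}d\theta' .
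\]
Then $\tau_n$ is nondecreasing and $\tau_n(1)=\bar\tau$. We solve \eqref{model} for $0\le\theta\le1$, with
\[
W=nS_n(\theta),\qquad\text{source }\ \delta^{-1}S_n^{p-1}g(\tau_n(\theta)),\qquad\text{initial value }(P\cE y_*,\cE z_*).
\]
The following estimates are uniform in $h$. They hold as long as $|v|_{\cH^m}\le1+\sup|\bar v|_{\cH^m}$.

First, $\pa_\theta z=\delta\rho b(W+v)$, so that $|z-\cE z_*|_{H^m}=O(n^{2-p})=O(1/n)$. Next, expand $\delta F$ in powers of $W$. The powers of degree at most $p-2$ contribute $O(1/n)$. Replacing $c$ by $c_*$ costs $O(n\delta)=O(1/n)$, and freezing the arguments of $c_{p-1}$ costs $O(1/n)$ as well. Thus
\[
\pa_\theta v=\delta Bv+S_n^{p-1}\big(\mathsf Lv+e+g(\tau_n)\big)-\tfrac n2S_n^p\,Jc_*+O(1/n),
\]
where the error is measured in $\cH^m$. Since $p$ is odd, the function $nS_n^p$ has a primitive of size $O(1/n)$. As $BJc_*\in\cH^m$, an integration by parts shows that the third term contributes $O(1/n)$ to Duhamel's formula.

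The function $\bar v(\tau_n(\theta))$ solves the same equation with only the second term on the right. Furthermore, $U(\delta\theta)\to1$ as $n\to\infty$, uniformly for $|\theta|\le1$ and on compact subsets of $\cH^m$. This applies to the ranges of $P\cE y_*$ and $\mathsf L\bar v+e+g$. Subtracting the two integral equations, we obtain
\[
|v(\theta)-\bar v(\tau_n(\theta))|_{\cH^m}\le o(1)+C\int_0^\theta|v(\theta')-\bar v(\tau_n(\theta'))|_{\cH^m}d\theta' .
\]
By Gronwall's inequality, the left hand side tends to zero uniformly. For large $n$, the solution therefore exists up to $\theta=1$, and it depends continuously on $h$. Since $W=0$ at $\theta=0$ and $\theta=1$, the lemma follows from \eqref{arc} and \eqref{limclose}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{PA}]
Write $\zeta=(\zeta_0,\zeta_1)$. With $\mathsf G$ as in \eqref{mat}, put
\[
y^*(\si)=\zeta_0+(\eta-\si)\,b\cdot\mathsf G^{-1}\Big(\zeta_1-z_{\rm in}-\zeta_0\int_0^\eta b\,d\si'\Big),\qquad z^*(\si)=z_{\rm in}+\int_0^\si by^*d\si' .
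\]
Then $(y^*,z^*)\in C([0,\eta]\times\cB;\cS)$ and $(y^*,z^*)(\eta)=\zeta$. We construct arcs that follow this path.

Let $n$ be large and $\theta_i=i\eta/n$. Suppose that the arcs have been constructed on $[0,\theta_i]$, with endpoints continuous in $h$ and $|z(\theta_i)-z^*(\theta_i)|_{H^m(D)}\le1$. Apply Lemma \ref{pulse} at $\theta_i$, with target $y^*(\theta_i)$, accuracy $n^{-2}$ and duration less than $\min(n^{-2},\eta/n)$. Let $(y,z)$ be the point reached. On the rest of $[\theta_i,\theta_{i+1}]$, solve \eqref{model} with $W=0$ and $g=0$, starting from $(P\cE y,\cE z)$.

These starting values are bounded independently of $n$, $i$ and $h$. Their first components lie within $O(n^{-2})$ of the compact set $P\cE y^*([0,\eta]\times\cB)$. So for large $n$ the solution exists up to $\theta_{i+1}$. Duhamel's formula and the strong continuity of $U$ give
\[
|y(\si)-y^*(\si)|_{H^m(D)}\le\e_n
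\]
after the pulse, where $\e_n\to0$ does not depend on $i$ or $h$. It follows that $|z-z^*|_{H^m(D)}$ grows by at most $C(\e_n/n+n^{-2})$ between $\theta_i$ and $\theta_{i+1}$. Its total growth is at most $C(\e_n+1/n)$, which closes the induction for large $n$. We take $\Theta=(y,z)(\eta)$.
\end{proof}

\subsection{Proof of Proposition \ref{PB}}

The main point is the following linear lemma, proved in the Appendix. It says that the leading part of the time integral of a wave comes from the corners of the potential. Here ``piecewise $C^{30}$'' means of class $C^{30}$ on each set $[\si_j,\si_{j+1}]\times\overline D$. We write $[\phi]_j=\phi(\si_j+)-\phi(\si_j-)$.

\begin{lemma}\label{corner}
Let $A$ and $A'$ be continuous, piecewise $C^{30}$ matrices. Let $G$ be a smooth matrix, and let $g\in L^\infty(\si_0,\si_{r+1};H^5(D))$. Let $w\in C([\si_0,\si_{r+1}];H^{0,2}(D))$ be a vector-valued solution to
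\[
\Delta w=2\pa_\si\pa_1w+Aw+A'\int_\si^{\si_{r+1}}Gw\,d\si'+g,\qquad w(\si_{r+1})=0,\qquad w(\si_0)\in H^6(D).
\]
For a row vector $\phi$, put $\av\phi=\int_{\si_0}^{\si_{r+1}}\phi w\,d\si$. If $\phi$ is smooth, then $\av\phi\in H^6_{loc}(D)$ and
\[
\Delta^3\av\phi-4\sum_{j=1}^r\phi(\si_j)\,[\pa_\si A]_j\,\pa_1^2w(\si_j)\in H^1_{loc}(D).
\]
The corresponding local norms are bounded in terms of the norms appearing in the assumptions.
\end{lemma}

\begin{proof}[Proof of Proposition \ref{PB}]
{\it Step 1. Construction of the arcs.} By \eqref{F}, we can fix $\alpha>0$ such that $F_{yy}(\si_j+x_1,x,\alpha,0)\ne0$ for $x\in\overline D$ and $1\le j\le r$. Choose $\varpi\in C^\infty([0,\infty);[0,1])$ with $\varpi(0)=1$, $\varpi'(0)=-1$ and $\varpi=0$ on $[1,\infty)$. For $0<\delta<\Lambda/2$, put
\[
W(\si)=\alpha\sum_{j=1}^r\varpi\big(|\si-\si_j|/\delta\big).
\]
This function vanishes at $\si_0$ and $\si_{r+1}$. It is smooth except at $\si_1,\dots,\si_r$, where $W=\alpha$ and $[W']_j=-2\alpha/\delta$.

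Let $\beta(\si)$ be smooth, equal to $1$ for $\si\le\si_r+\Lambda'$ and to $0$ near $\si_{r+1}$. For $h\in\cB$, put
\[
w^h(\si)=\sum_{j=0}^rU(\si-\si_j)Ph_j,\qquad g=\beta'\,(w^h-J\pa_1w^h).
\]
By \eqref{J}, $g$ is continuous with values in $\cH^{k,2}$, and $\pa_1g=0$ in $D$. We solve \eqref{model} backward from $(v,z)(\si_{r+1})=(0,0)$. Its first equation is equivalent to
\begin{equation}\label{duh}
v(\si)=\beta w^h(\si)+\int_\si^{\si_{r+1}}U(\si-\si')J\Psi(\si')\,d\si',\qquad \Psi=\tfrac12F+\beta'\pa_1w^h .
\end{equation}
Since $F(t,x,0,0)=0$, as long as $|v|_X+|z|_X\le1$ we have
\[
|\rho F|_X+|\pa_\si z|_X\le C\big(\chi_{\supp W}(\si)+|v|_X+|z|_X\big),
\]
with $C$ independent of $\delta$. By Gronwall's inequality, if $\e_0$ and $\delta$ are small, the solution exists on $[\si_0,\si_{r+1}]$ and
\[
|v|_{\cH^{k,2}}+|z|_X\le C(\e_0+\delta).
\]
We fix $\e_0$ and $\delta$ so small that, in addition,
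\[
\varphi_j:=F_{yy}\big(\si_j+x_1,x,\alpha+v(\si_j),z(\si_j)\big)\ne0\qquad\text{on }\overline D,\quad 1\le j\le r .
\]
From now on, constants may depend on $\delta$, but not on $h$.

By \eqref{arc}, $(y^h,z^h)=(W+v,z)$ is an arc, and it ends at $(0,0)$. Well-posedness in $\cH^{k-1,2}\times(H^{k-1,2})^r$ shows that $h\mapsto(v,z)$ is continuous into this space, uniformly in $\si$. Let $E(h)$ be the matrix with columns
\[
E_j=-\frac{8\alpha}{\delta}\,\varphi_j\,b|_{\si=\si_j},\qquad 1\le j\le r .
\]
It has the required continuity, and it is invertible by \eqref{mat}.

{\it Step 2. The traces of the wave.} For $0\le j\le r$, put $R_j(h)=\rho\,(v(\si_j)-Ph_j)$. Then
\begin{equation}\label{trace}
v(\si_j)=h_j+R_j(h)\quad\text{in }D,\qquad |R_j(h)|_{H^{k+1/2,2}}\le C .
\end{equation}
To see the bound, use \eqref{duh}. The terms $\rho U(\si_j-\si_i)Ph_i$ with $i\ne j$ are bounded in every $H^a$ by Lemma \ref{sm} ii). So is $\rho\beta'\pa_1w^h$, for the same reason. Hence $\rho\Psi$ is bounded in $X$, and Lemma \ref{sm} i) bounds the integral. By interpolation, $R_j$ is continuous into $X$. This proves i), with $R=R_0$.

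{\it Step 3. Regularity in $\si$.} Let $\tilde v=v-\beta w^h$. On each interval $[\si_j,\si_{j+1}]$,
\[
\pa_\si^i\tilde v=B^i\tilde v-\sum_{l<i}B^{i-1-l}J\pa_\si^l\Psi .
\]
By induction, $\pa_\si^i(v,z)$ is continuous and bounded in $H^{k-2i}$ on each of these intervals, for $i\le30$. Since $k/2=60+d$, the $x$-derivatives of $(v,z)$ of order at most $k/2$ are continuous and piecewise $C^{30}$, with uniform bounds. Also, $\pa_\si v$ and $\pa_\si z$ are continuous across $\si_j$, by \eqref{model}. Therefore
\begin{equation}\label{jump}
\big[\pa_\si\big(F_y(\si+x_1,x,W+v,z)\big)\big]_j=-\frac{2\alpha}\delta\,\varphi_j .
\end{equation}

{\it Step 4. The memory.} Assume that $|v(\si_0)|_{H^m(D)}\le C_0$. Put $w=(\pa^\gamma v)_{|\gamma|\le k}$ and $\mathbf z=(\pa^\gamma z)_{|\gamma|\le k}$, where $\pa^\gamma$ acts in $x$. In $D$, Leibniz's rule gives
\begin{equation}\label{zz}
\mathbf z(\si)=-\int_\si^{\si_{r+1}}(Gw+g_1)\,d\si',
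\end{equation}
where $G$ is smooth and $g_1=(W\pa^\gamma b)_{|\gamma|\le k}$.

Apply $\pa^\gamma$ to the equation $\Delta v=2\pa_\si\pa_1v+F$. In each product given by the chain rule, at most one factor is a derivative of $(v,z)$ of order greater than $k/2$. We regard that factor as the unknown and the others as coefficients. Products with no such factor are regarded as sources. This yields
\[
\Delta w=2\pa_\si\pa_1w+Aw-A'\mathbf z+g_2,
\]
where $A$, $A'$ and $g_2$ are smooth functions of $\si$, $x$, $W(\si)$ and the $x$-derivatives of $(v,z)$ of order at most $k/2$. By Step 3 and \eqref{zz}, the assumptions of Lemma \ref{corner} hold with uniform bounds.

For $|\gamma|=k$, the unknown $\pa^\gamma v$ occurs in $Aw$ and in $Gw$ only in the rows of index $\gamma$. Its coefficients there are $F_y$ and $b$, respectively. For $|\gamma|<k$, the function $\pa_1^2\pa^\gamma v$ is bounded in $H^1$. We take for $\phi$ the rows of $G$ and use \eqref{jump}. It follows that $z(\si_0)$ is bounded in $H^m_{loc}(D)$, and that for $|\gamma|=k$
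\[
(-\Delta)^3\pa^\gamma z(\si_0)-\sum_{j=1}^rE_j\,\pa^\gamma\pa_1^2v(\si_j)\quad\text{is bounded in }H^1_{loc}(D).
\]
Combine these relations to form $(-\Delta)^{k/2}$. The terms of lower order, including the commutators with $\psi$, are bounded in $H^1$. Hence
\[
\cA^{m/2}\big(\psi z(\si_0)\big)-\psi\sum_{j=1}^rE_j\,\cA^{k/2}\pa_1^2v(\si_j)\quad\text{is bounded in }H^1(\R^d).
\]
By \eqref{trace}, replacing $v(\si_j)$ by $h_j$ changes this expression by a term bounded in $H^{1/2}$. This proves ii).
\end{proof}

\subsection{Proof of Theorems \ref{core} and \ref{main}}

\begin{proof}[Proof of Theorem \ref{core}]
The trace of $(y^0,z^0)$ on the plane $\si=0$ is smooth on $\overline\Om$. Extend it to an element $(y_{\rm in},z_{\rm in})$ of $\cS$. We look for $h$ such that an arc from Proposition \ref{PA} meets the arc $(y^h,z^h)$.

Let $\cB$ be the set \eqref{ball}. Choose $\psi_0,\psi\in C_c^\infty(D)$ with $\psi_0=1$ on $\Om$ and $\psi=1$ on $\supp\psi_0$. Since $R(\cB)$ is compact in $X$, there is a mollifier $\mathcal M$ such that
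\[
\big|\rho\,(\mathcal MR(h)-R(h))\big|_X\le\e_0/2\qquad\text{for all }h\in\cB .
\]
Put
\[
\zeta_0(h)=\mathcal MR(h)|_D,\qquad C_0=1+\sup_\cB|\zeta_0|_{H^m(D)},
\]
and let $C_1$ be given by Proposition \ref{PB} ii). The set
\[
\mathcal C=\{\kappa\;|\;\supp\kappa\subset\supp\psi,\ |\kappa|_{H^{1/2}}\le C_1\}
\]
is convex and compact in $L^2(\R^d)^r$. So the topologies of $L^2$ and $H^{-m}$ agree on it. Let $\Pi$ be the nearest point projection onto $\mathcal C$ in the Hilbert space $H^{-m}(\R^d)^r$. The map $h\mapsto\kappa(h)$ in \eqref{kappa} is continuous into this space. Hence
\[
\zeta_1(h)=\big(\cA^{-m/2}\,\Pi\kappa(h)\big)\big|_D
\]
is continuous into $H^m(D)^r$.

Apply Proposition \ref{PA} to $\zeta=(\zeta_0,\zeta_1)$, with $\e\le1$ to be chosen, and write $\Theta=(\Theta_0,\Theta_1)$. Put
\[
e(h)=\cA^{m/2}\big(\psi_0(\Theta_1-\zeta_1)(h)\big)\in L^2(\R^d)^r .
\]
This function is supported in $\supp\psi_0$. Define $\mathcal T=(\mathcal T_0,\mathcal T')$ on $\cB$ by
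\begin{align*}
\mathcal T_0(h)&=\rho\,\big\{\cE(\Theta_0-\zeta_0)(h)+\mathcal MR(h)-R(h)\big\},\\
\mathcal T'(h)&=J^2\cA^{-k/2}\big(E(h)^{-1}e(h)\big).
\end{align*}
The map $\mathcal T$ is continuous, and its values are supported in $K$. We have $|\mathcal T_0|_X\le\e_0/2+C\e$ and $|\mathcal T'|_X\le C\e$, with $C$ independent of $\e$. For small $\e$, therefore, $\mathcal T$ maps $\cB$ into itself. By Schauder's theorem it has a fixed point $h$.

For this $h$, we have in $D$
\[
y^h(\si_0)=h_0+R(h)=\Theta_0(h).
\]
In particular $|y^h(\si_0)|_{H^m(D)}\le C_0$. Thus $\kappa(h)\in\mathcal C$, that is, $\Pi\kappa(h)=\kappa(h)$.

Next, $\pa_1^2J^2$ acts as the identity in $D$, and $\cA^{k/2}$ is a differential operator. Hence $\psi E(h)\cA^{k/2}\pa_1^2h'=\psi e(h)=e(h)$. Applying $\cA^{-m/2}$ to \eqref{kappa}, we obtain
\[
\psi z^h(\si_0)=\psi_0(\Theta_1-\zeta_1)(h)+\zeta_1(h)\qquad\text{in }D .
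\]
So $z^h(\si_0)=\Theta_1(h)$ in $\Om$.

We now join four solutions over $\overline\Om$:
\begin{itemize}
\item $(y^0,z^0)$ for $-x_1\le\si\le0$;
\item the arc from $(y_{\rm in},z_{\rm in})$ to $\Theta(h)$ for $0\le\si\le\si_0$;
\item $(y^h,z^h)$ for $\si_0\le\si\le\si_{r+1}$;
\item zero for $\si\ge\si_{r+1}$.
\end{itemize}
They agree on the three planes that separate them. The first region contains all small $t$, since $x_1>0$ on $\overline\Om$. The last one contains all $t\ge T$, by \eqref{time}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We work with the unknowns of \eqref{cs}, and denote their initial data again by $(y_0,y_1,0)$. Let $(y,z)$ be given by Theorem \ref{core}. It remains to restore the boundary condition.

Let $\beta_1(t)$ be smooth, equal to $1$ near $0$ and to $0$ for $t\ge T/2$. Let $\beta_2\in C_c^\infty(0,T)$ be nonnegative and not zero. Put
\[
y^\flat=\beta_1(y_0+ty_1)-\beta_2\,b\cdot\Big(\int_0^T\beta_2bb^\top dt\Big)^{-1}\int_0^T\beta_1b\,(y_0+ty_1)\,dt,\qquad z^\flat=\int_0^tby^\flat ds .
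\]
These functions are smooth. They vanish on $\pa\Om$ and for $t\ge T$, and they have the prescribed initial data.

Choose $\psi_1\in C_c^\infty(\Om)$ equal to $1$ near the compact set $\Om\setminus\omega$, and put
\[
(\tilde y,\tilde z)=\psi_1(y,z)+(1-\psi_1)(y^\flat,z^\flat),\qquad u=\tilde y_{tt}-\Delta\tilde y+F(t,x,\tilde y,\tilde z).
\]
Then $\tilde z_t=b\tilde y$. The function $u$ is bounded, because $y$ is Lipschitz and $y_{tt}-\Delta y$ is bounded. It vanishes outside $(0,T)\times\omega$. Finally, $\tilde y$ is Lipschitz, satisfies the Dirichlet condition and solves a wave equation with a bounded source, so it is the finite energy solution. Since $(\tilde y,\tilde z)=0$ for $t\ge T$, undoing the change of unknowns in Section \ref{red} completes the proof.
\end{proof}

\section{Further comments and open problems}\label{com}

\begin{itemize}
\item The class of systems \eqref{cs} is invariant under time reversal. Applying Theorem \ref{core} twice, one can steer $(y,y_t,z)$ from the boundary between any two smooth states in any time greater than $2(2r+3)L$. The condition is that the first state admits a smooth forward solution, and the second a smooth backward solution, for a time longer than $L$. So the memory can be prescribed as well as erased.

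\item Theorem \ref{main} does not extend to all data in $(H^2\cap H_0^1)\times H_0^1$, the space used in \cite{LZZ}. Let $N=0$, $M\equiv1$ and $f(y)=y^3$, and suppose that a solution comes to rest. Outside $\overline\omega$, the equation shows that $\Delta\int_0^Tz\,dt\in L^2$. Moreover,
\[
(\pa_t^2-\Delta)y^3=3y^2(y_{tt}-\Delta y)+6y(y_t^2-|\nabla y|^2)\in L^1 ,
\]
so that $\Delta\int_0^Ty^3dt\in L^1$ there. By \eqref{holo}, $\Delta y_1$ must be integrable on $\Om\setminus\overline\omega$. We do not know the optimal space of data.

\item The control surrounds the whole boundary, because our plane waves do not satisfy a boundary condition. It is open whether a fixed region satisfying only the Geometric Control Condition suffices.

\item Each component of the memory uses one corner of $W$, which is why $T$ grows with $r$. Kernels of infinite rank are not covered. We do not claim that $(2r+3)L$ is optimal, and the proof gives no estimate of the cost of the control.

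\item The pulses rely on $p$ being odd and on the growth of $f$. The argument does not apply to $f(y)=y^2$, to $f(y)=\sin y$, or to a nonlinearity that appears only inside the memory integral. Identity \eqref{holo} suggests that fixed controls may be useful in such cases too.
\end{itemize}

\section{Appendix: Proofs of the Auxiliary Results}

\subsection{Proof of Proposition \ref{adm}}

Extend the data to functions in $C_c^\infty(\R^d)$ by an operator that is bounded in every Sobolev norm. System \eqref{cs} is locally well posed on $\R^d$ for $(y,y_t,z)\in H^j\times H^{j-1}\times(H^j)^r$, $j>d/2$. It has finite speed of propagation, and a smooth solution can be continued as long as $(y,z)$ stays bounded. Since zero is a solution, ii) follows from continuous dependence.

For i), write the original equation as
\[
y_{tt}-\Delta(y+e_N\cdot Z)+a\cdot Z+f(y)=0,\qquad Z_t=\Gamma Z+by .
\]
Here $e_N=0$ and $\Gamma=0$ under (K1), while $a=e_M$ and $b=b_0$ under (K2). Since $c>0$, the function $V(y)=\int_0^yf$ satisfies $V(y)\ge-Cy^2$. For large $C_*$, the energy
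\[
\mathsf E=\int_{\R^d}\Big(\tfrac12y_t^2+\tfrac12|\nabla y|^2+\nabla y\cdot\nabla(e_N\cdot Z)+V(y)+C_*\big(y^2+|Z|^2+|\nabla Z|^2\big)\Big)dx
\]
controls $|y_t|_{L^2}^2+|y|_{H^1}^2+|Z|_{H^1}^2$. It satisfies $\mathsf E'\le C\mathsf E$ on bounded time intervals, so $y$ stays bounded in $H^1$. If $d\le2$ or $d=p=3$, Sobolev's inequality gives
\[
|f(y)|_{H^1}\le C\big(1+|y|_{H^1}^{p-1}\big)|y|_{H^2}.
\]
The energy estimate for \eqref{cs} in $H^2\times H^1\times(H^2)^r$ and Gronwall's inequality now bound the solution in $H^2\subset L^\infty$ on bounded time intervals. Hence it is global and smooth.\qed

\subsection{Proof of Lemma \ref{sm}}

We use the vector fields, among the Lorentz transformations and dilations, that are tangent to the planes $\si=\text{const}$. The symbol of $U(\si)$ is $e^{i\si\vartheta}$, where $\vartheta=\xi_1/2+|\xi'|^2/(2\xi_1)$. It satisfies
\begin{equation}\label{sym}
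\xi_1\pa_{\xi_j}\vartheta=\xi_j\quad(j\ge2),\qquad (2\xi_1\pa_{\xi_1}+\xi'\cdot\nabla_{\xi'})\vartheta=\xi_1 .
\end{equation}
These vector fields are tangent to $\{\xi_1=0\}$ and $e^{i\si\vartheta}$ is bounded. So they can be applied to it in the sense of distributions with no additional term.

For $\phi$ with compact support, the first identity gives
\[
\si\pa_jU(\si)\phi=U(\si)(x_j\pa_1\phi)-x_j\pa_1U(\si)\phi,\qquad j\ge2 .
\]
Take $\phi=Jg$, which is supported in $K$ and satisfies $|\phi|_{H^{k,3}}\le C|\rho g|_X$. We obtain
\[
|\rho U(\si)\phi|_{H^{k+1,2}}\le C|\si|^{-1}|\rho g|_X,\qquad |\rho U(\si)\phi|_{H^{k,2}}\le C|\rho g|_X .
\]
Interpolation gives i).

Let $u_\si$ be the convolution kernel of $U(\si)$. It is bounded in $H^{-d}(\R^d)$. By \eqref{sym},
\[
(\si\pa_j+x_j\pa_1)u_\si=0\quad(j\ge2),\qquad \big((\si+2x_1)\pa_1+x'\cdot\nabla'+d+1\big)u_\si=0 .
\]
Eliminating $\nabla'u_\si$, we find that
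\[
(\si^2+2\si x_1-|x'|^2)\,\pa_1u_\si=-(d+1)\si\,u_\si .
\]
The factor on the left equals $(\si+x_1)^2-|x|^2$, which is positive for $|x|<|\si|/2$. In this ball, therefore, each first derivative of $u_\si$ is a smooth multiple of $u_\si$. By iteration, $u_\si$ is bounded in every $H^a$ near $\{|x|\le\diam K\}$, uniformly for $\Lambda'\le|\si|\le T$. This proves ii).\qed

\subsection{Proof of Lemma \ref{corner}}

All spaces below are local spaces on $D$. Write $w_j=w(\si_j)$ and $\mathcal V\phi=\big(\int_{\si_0}^\si\phi A'\,d\si'\big)G$. For a piecewise smooth row vector $\phi$, we have
\[
\Delta(\phi w)=\phi\Delta w+2\operatorname{div}(\nabla\phi\,w)-(\Delta\phi)w .
\]
Insert the equation, integrate by parts on each interval $[\si_j,\si_{j+1}]$, and apply Fubini's theorem to the integral term. With $\phi_\si$ denoting the piecewise derivative, we get
\begin{equation}\label{id}
\begin{aligned}
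\Delta\av\phi={}&-2\sum_{j=1}^r[\phi]_j\pa_1w_j-2\pa_1\av{\phi_\si}+2\av{\pa_1\phi_\si}+2\operatorname{div}\av{\nabla\phi}\\
&+\av{\phi A+\mathcal V\phi}-\av{\Delta\phi}+\mathcal I(\phi),
\end{aligned}
\end{equation}
where
\[
\mathcal I(\phi)=-2\phi(\si_0)\pa_1w_0+\int_{\si_0}^{\si_{r+1}}\phi g\,d\si\in H^5 .
\]

We use \eqref{id} in nine successive rounds, together with interior elliptic regularity. Each round proves a statement for a whole class of coefficients $\phi$, using the previous statements for the coefficients on the right hand side. A round costs at most two derivatives of the coefficients, and five are needed for $\mathcal I(\phi)$. So piecewise $C^{30}$ regularity suffices, and we call it ``piecewise smooth'' for short. Each round also gives the corresponding norm bounds.

{\it Step 1. $\phi$ is piecewise smooth.} All the coefficients in \eqref{id} are in the same class. Initially $\av\phi\in H^{0,1}$, and the jump terms belong to $H^{0,1}$. The right hand side of \eqref{id} is in $H^{-1,1}$, so $\av\phi\in H^{1,1}$. A second round gives $\av\phi\in H^{2,1}$. A third gives
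\begin{equation}\label{s1}
\Delta\av\phi+2\sum_j[\phi]_j\pa_1w_j\in H^{1,1}.
\end{equation}

{\it Step 2. $\phi$ is piecewise smooth and continuous.} The jump terms vanish. The coefficients $\nabla\phi$, $\Delta\phi$ and $\phi A+\mathcal V\phi$ are again continuous. By Step 1, $\pa_1\av{\phi_\si}$ and $\av{\pa_1\phi_\si}$ belong to $H^2$, and the right hand side of \eqref{id} is in $H^1$. So $\av\phi\in H^3$. A second round gives $\av\phi\in H^4$. A third gives
\[
\Delta\av\phi+2\pa_1\av{\phi_\si}-2\av{\pa_1\phi_\si}\in H^3 .
\]
Apply $\Delta$, and use \eqref{s1} for $\phi_\si$ and $\pa_1\phi_\si$. Modulo $H^1$,
\begin{equation}\label{s2}
\Delta^2\av\phi\equiv4\sum_j\Big(\pa_1\big([\phi_\si]_j\pa_1w_j\big)-[\pa_1\phi_\si]_j\pa_1w_j\Big)=4\sum_j[\phi_\si]_j\pa_1^2w_j .
\end{equation}

{\it Step 3. $\phi$ is smooth.} All the coefficients in \eqref{id} are now smooth, except $\phi A+\mathcal V\phi$, which is continuous. By Step 2 the right hand side is in $H^3$, so $\av\phi\in H^5$. A second round gives $\av\phi\in H^6$. A third gives
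\[
\Delta\av\phi-\av{\phi A+\mathcal V\phi}\in H^5 .
\]
Since $A'$ is continuous, so is $\pa_\si\mathcal V\phi$. Hence $[\pa_\si(\phi A+\mathcal V\phi)]_j=\phi(\si_j)[\pa_\si A]_j$. Applying $\Delta^2$ and using \eqref{s2} for $\phi A+\mathcal V\phi$ completes the proof.\qed

\end{document}
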